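# A modified Liu–Storey conjugate gradient method with random Wolfe steps: avoidance of nondegenerate saddle points with simple spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang proved that their modified Liu–Storey (VLS) method satisfies $\liminf\|g_k\|=0$ under the general Wolfe line search, if the level set is bounded and the gradient is Lipschitz continuous. We strengthen this theorem in two ways, keeping the bounded level set and the search direction. First, continuity of the gradient is enough. Second, a random choice of Wolfe steps gives a second-order guarantee. Let the parameters satisfy $1/4<u\le5$ and $\delta<1/2$, and draw each step uniformly from the Wolfe steps that do not pass the first stationary point along the search ray. Consider a saddle point near which the objective is $C^\infty$ and whose Hessian is nonsingular with simple positive eigenvalues. Almost surely, the method converges to this point only if all iterates lie in one explicit proper affine subspace. For an analytic objective with nondegenerate stationary points and saddles of this kind, the method therefore converges almost surely to a strict local minimizer from every start outside finitely many proper affine subspaces. An example shows that arbitrary Wolfe steps can reach such a saddle from an open set of starts.

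**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Conjugate gradient methods need only gradients and a few stored vectors, so they are widely used for large problems of the form

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

With $g=\nabla f$ and $g_k=g(x_k)$, their iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

Liu and Wang [1] combined the Liu–Storey formula [2] with a correction of Hager–Zhang type [3]:

$$\beta_{k+1}^{\rm VLS}=\max\Big\{-\frac{g_{k+1}^Ty_k}{g_k^Td_k}-u\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(g_k^Td_k)^2},\ 0\Big\},\qquad u>\tfrac14,\tag{1.3}$$

where $y_k=g_{k+1}-g_k$. Their main theorem gives $\liminf\|g_k\|=0$ under the general Wolfe line search, for a bounded level set and a Lipschitz gradient. Gilbert and Nocedal [4], Dai et al. [5] and Hager and Zhang [3] reach the same conclusion for related formulas. Li, Ni and Zhang [6] avoid the Lipschitz condition with a different formula. None of these results distinguishes a minimizer from a saddle point.

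Saddle avoidance is known for several other methods. Lee et al. [7] proved it for first-order methods with constant steps and almost every start, and asked whether it persists under Wolfe or backtracking searches. Momentum methods with prescribed parameters are studied in [8], and prescribed variable steps in [9]. Muşat and Boumal [10] treat gradient descent with a modified Armijo search whose step eventually becomes constant. Other results use added noise [11] or Hessian information [12]. Closest in spirit to this paper is the theorem of Chen, Li and Lu [13] on coordinate descent with small independent random steps. These results do not cover (1.2)–(1.3), where $\alpha_k$ and $\beta_k$ depend on the iterates and need not settle down.

We prove the following for a bounded level set.

* Theorem 3.1 gives the conclusion of [1] for every $C^1$ function, even under the standard Wolfe conditions, and locates all cluster points.
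* Theorem 4.1, the main result, assumes $u\le5$, $\delta<1/2$ and the random Wolfe rule (R) below. It excludes convergence to a smooth nondegenerate saddle with simple positive eigenvalues, unless all iterates lie in the affine space through the saddle spanned by the corresponding eigenvectors.
* Theorem 4.2 deduces almost sure R-linear convergence to a local minimizer, from starts outside these affine spaces. It assumes that all stationary points are nondegenerate, that all saddles are of the above kind, and that $f$ is not constant on a segment joining two stationary points.

No restart, added noise or Hessian evaluation is used: every random run is a run of the algorithm in [1]. We know of no published result of this kind for that algorithm or its close relatives.

Section 2 states the algorithm and the basic estimates. Section 3 treats global convergence, Section 4 treats convergence to local minimizers, and Section 5 gives examples.

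## 2 The sufficient descent property

**Algorithm 2.1** (VLS method [1]).

Step 1: Choose $x_1$, $u>1/4$, $0<\delta<\sigma_1<1$ and $0\le\sigma_2\le\infty$. Put $d_1=-g_1$ and $k=1$.

Step 2: Stop if $g_k=0$. Otherwise find $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

$$\sigma_1g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le-\sigma_2g_k^Td_k.\tag{2.2}$$

Step 3: Form $x_{k+1}$ and $d_{k+1}$ by (1.2)–(1.3), increase $k$, and return to Step 2.

The value $\sigma_2=\infty$ gives the standard Wolfe conditions.

**Assumption (H).** $f\in C^1(\mathbb R^n)$, and $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

A *state* is a pair $(x,d)$ with $D=-g(x)^Td>0$. We write

$$e=\frac d{\|d\|},\qquad r=\frac D{\|d\|},\qquad \rho=\frac r{\|g\|},\qquad s=\alpha d,$$

and use primes for the next state. Then (1.3) reads

$$\beta=\frac{\max\{b,0\}}D,\qquad b=g'^Ty-u\tau\|y\|^2,\qquad\tau=\frac{g'^Td}{D}.\tag{2.3}$$

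For a given $x'$, the direction $d'$ is unchanged when $d$ is multiplied by a positive number. The Wolfe conditions imply

$$(1-\sigma_1)r\le\|y\|,\qquad\delta r\|s\|\le f(x)-f(x').\tag{2.4}$$

Put $c=1-1/(4u)$ and

$$\Phi(\gamma)=\max_{A\in\mathbb R}\frac{\gamma+uA}{1+\gamma A+uA^2},\qquad-1\le\gamma\le1.$$

The denominator is at least $c$, so $\Phi$ is positive and continuous. Let $\kappa=1/(4\max\Phi)$.

The first inequality below is from [1], and the second is the direction estimate of [4].

**Lemma 2.1** Let $g'\ne0$, and let $\gamma$ be the cosine of the angle between $g'$ and $y$, with $\gamma=0$ if $y=0$. For any step size,

$$D'\ge c\|g'\|^2,\qquad\|e'-e\|\le\frac{2\rho'}c,\qquad\frac1{\rho'}\le\frac1c+\Phi(\gamma)\frac{\|y\|}r.\tag{2.5}$$

The first inequality also holds if $\beta$ is replaced by $0$ or by $b/D$.

**Proof.** Put $A=-\tau\|y\|/\|g'\|$, so that $b=\|g'\|\|y\|(\gamma+uA)$. For $\beta=0$ we have $D'=\|g'\|^2$. For $\beta=b/D$,

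$$D'=\|g'\|^2-\tau b=\|g'\|^2(1+\gamma A+uA^2).$$

This proves the first inequality. The third follows by multiplying $\|d'\|\le\|g'\|+\beta D/r$ by $\|g'\|/D'$.

Finally, $e'-te=-g'/\|d'\|$ for some $t\ge0$, and hence $|1-t|\le\|g'\|/\|d'\|$. Therefore $\|e'-e\|\le2\|g'\|/\|d'\|\le2\rho'/c$. □

The next lemma sharpens the path-length arguments of [3, 4]. It bounds the sum of the changes of direction, rather than the sum of their squares.

**Lemma 2.2** Let $2\le p\le q$ and $\varepsilon,\eta,R,\bar r>0$. Suppose that $\|g_k\|\ge\varepsilon$, $r_k\le\bar r$ and $\|x_k-x_p\|\le R$ for $p\le k\le q$. Suppose that $\|y_k\|\le\kappa\varepsilon$ whenever $p\le k<q$ and $\|s_k\|<\eta$. If

$$\Theta:=\frac{4\bar r}{c\varepsilon}\Big(1+\frac{2R}\eta\Big)\le\frac12,$$

then:

(i) $r_{k+1}\ge2r_k$ whenever $p\le k<q$ and $\|s_k\|<\eta$;

(ii) $\sum_{k=p}^q\|e_k-e_{k-1}\|\le\Theta$;

(iii) the polygon through $x_{p-1},\dots,x_{q+1}$ has length at most $2\|x_{q+1}-x_{p-1}\|$, and its point at arc length $\ell$ is within $\Theta\ell$ of $x_{p-1}+\ell e_{p-1}$.

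**Proof.** We have $\bar r\le c\varepsilon/8$. For $k$ as in (i), (2.5) gives

$$\frac1{r_{k+1}}\le\frac1{c\varepsilon}+\frac1{4r_k}\le\frac1{2r_k}.$$

We prove (ii) by induction on $q$. The bound for $q-1$, which is empty if $q=p$, gives $e_k^Te_{p-1}\ge1/2$ for $p\le k<q$. Hence $\sum_{k=p}^{q-1}\|s_k\|\le2R$, and at most $2R/\eta$ of these steps have length at least $\eta$. By (i), the sum $\Sigma=\sum_{k=p}^qr_k$ satisfies

$$\Sigma\le\frac{2R}{\eta}\bar r+\frac\Sigma2+\bar r.$$

By (2.5), the sum in (ii) is at most $2\Sigma/(c\varepsilon)\le\Theta$. Part (iii) follows because every edge direction is within $\Theta$ of $e_{p-1}$. □

## 3 Global convergence of the VLS method

**Theorem 3.1** Under Assumption (H), Algorithm 2.1 either stops at a stationary point or satisfies

$$\liminf_{k\to\infty}\|g_k\|=0.$$

Every nonstationary cluster point lies on a segment joining two stationary cluster points. If $f$ is nonincreasing along each step, the segment can be chosen so that $f$ is constant on it.

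**Proof.** Suppose that the run is infinite. By (2.4), $r_k\|s_k\|\to0$. If $r_k$ were bounded away from zero along a subsequence, then $s_k\to0$ along it. Uniform continuity of $g$ on $\Omega$ would give $y_k\to0$, contrary to (2.4). Thus $r_k\to0$.

Given $\varepsilon>0$, choose $\eta$ by uniform continuity, and take $R=\operatorname{diam}\Omega$ and $\bar r=\sup_{k\ge p}r_k$. Lemma 2.2 then applies to every block $[p,q]$ on which $\|g_k\|\ge\varepsilon$, if $p$ is large. Moreover $\Theta\to0$ as $p\to\infty$.

If $\|g_k\|\ge\varepsilon$ for all large $k$, part (iii) gives $\sum\|s_k\|<\infty$. Part (i) then gives $r_{k+1}\ge2r_k$ for all large $k$, which is impossible. This proves the first assertion. Only the boundedness of the iterates was needed.

Now let $x_{k_\nu}\to\bar x$ and $0<\varepsilon<\|g(\bar x)\|$. Let $[p_\nu,q_\nu]$ be the maximal block containing $k_\nu$ on which $\|g_k\|\ge\varepsilon$. By the first assertion, it is finite and $p_\nu\to\infty$. By (iii), a subsequence of the corresponding polygons converges to a segment containing $\bar x$. Its endpoints are cluster points with $\|g\|\le\varepsilon$. If $f$ is nonincreasing along each step, then $f=\lim f(x_k)$ on this segment. Let $\varepsilon\to0$ and take a convergent subsequence of these segments. □

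## 4 Convergence to local minimizers

Throughout this section, $1/4<u\le5$ and $\delta<1/2$. Step 2 is specified as follows.

**Rule (R).** For a state $(x,d)$ with $x\in\Omega$, let $\bar\alpha$ be the first positive zero of $\alpha\mapsto g(x+\alpha d)^Td$. Let $W(x,d)$ be the set of $\alpha\in(0,\bar\alpha]$ satisfying (2.1)–(2.2). Given the past, draw $\alpha_k$ uniformly from $W(x_k,d_k)$.

The number $\bar\alpha$ exists by (H). The set $W$ contains a neighborhood of the first point where the slope equals $-\delta D$, so the rule is well defined. The states form a Markov chain, whose transitions do not depend on the length of $d$.

A *saddle point* means a stationary point at which the Hessian has a negative eigenvalue.

**Assumption (S).** $x^*$ is a saddle point, $f$ is $C^\infty$ near $x^*$, $H=\nabla^2f(x^*)$ is nonsingular, and the positive eigenvalues of $H$ are simple.

Let $E$ be the span of the eigenvectors with positive eigenvalues, and let $\Pi$ be the orthogonal projection onto $E^\perp$. We may assume $f(x^*)<f(x_1)$, since otherwise $x^*$ cannot be approached or reached from $x_1\ne x^*$. Normalize $x^*=0$ and $f(0)=0$, and use an orthonormal eigenbasis of $H$. Put $Q(x)=\frac12x^THx$.

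Fix a ball $U\subset\Omega$ about $0$ on which $g$ is $L$-Lipschitz and $\|g(x)\|\ge\|x\|/L$. An infinite sequence of states generated by (2.1)–(2.3), from any initial state, is *captured* if it stays in $U$ and $x_k\to0$. The first lemma is deterministic and uses only the behavior of $f$ on $U$.

**Lemma 4.1** There is a constant $K$ such that every captured sequence satisfies:

(a) $\|x_j\|\le K\|x_k\|$ for $j\ge k$;

(b) $|Y_j|\le\max\{|Y_k|,K\|x_k\|^2\}$ for $j\ge k$, where $Y$ is any coordinate of $x$ with negative eigenvalue;

(c) $\limsup\rho_k>0$.

**Proof.** (a) Since $f(x_i)$ decreases to $0$, (2.4) gives $r_i^2\le Cf(x_k)\le C'\|x_k\|^2$ for $i\ge k$. Let $M=\|x_j\|$ be maximal over $j\ge k$. Take $\varepsilon=M/(10L)$, $\eta=\kappa\varepsilon/L$ and $R=2M$.

If $\|x_k\|/M$ is below a suitable constant, then $\|g_k\|<\varepsilon$ and $\Theta\le1/2$. Apply Lemma 2.2 to the maximal block containing $j$ on which $\|g_i\|\ge\varepsilon$. Both ends of the polygon have norm at most $M/10$, so its length is at most $4M/10$. This gives $M\le M/2$, a contradiction.

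(b) Let the eigenvalue be $-\lambda$, and let $w$ be the corresponding coordinate of $d$. Suppose that $\max_{j\ge k}|Y_j|>0$ is attained at some $j>k$, say with $Y_j>0$. Then $w_{j-1}\ge0\ge w_j$. The corresponding coordinate of $g_j$ therefore satisfies

$$-\lambda Y_j+O(\|x_j\|^2)=\beta_jw_{j-1}-w_j\ge0.$$

Now use (a) and enlarge $K$.

(c) Suppose that $\rho_k\to0$. Fix $\zeta>0$, and let $q+1$ be the first index after $k$ with $\|g_{q+1}\|<\varepsilon:=\zeta\|x_k\|$. If $q>k$, apply Lemma 2.2 with $p=k+1$, $\eta=\kappa\varepsilon/L$, $R=2K\|x_k\|$ and $\bar r=o(\|x_k\|)$. Whether $q>k$ or $q=k$, we obtain

$$x_{q+1}=x_k+\ell e_k+o(\|x_k\|),\qquad\ell>0,\qquad\|x_{q+1}\|\le L\zeta\|x_k\|.$$

Since $\zeta$ is arbitrary, $x_k/\|x_k\|=-e_k+o(1)$. By (2.5), also $x_{k+1}/\|x_{k+1}\|=-e_k+o(1)$. As $e_k^Tx_{k+1}>e_k^Tx_k$, it follows that $\|x_{k+1}\|\le(1+o(1))\|x_k\|$.

Thus the angle between $g_k$ and $g_{k+1}$ tends to zero, and every limit $t$ of $\|g_{k+1}\|/\|g_k\|$ lies in $[0,1]$. Along the corresponding subsequence, $\|y_k\|/\|g_k\|\to1-t$, and $\gamma_k\to-1$ if $t<1$. By (2.5),

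$$\limsup\frac{\rho_k}{\rho_{k+1}}\le\limsup\Big(\frac{\rho_k}c+\Phi(\gamma_k)\frac{\|y_k\|}{\|g_k\|}\Big)\le\Phi(-1).$$

For $1/4<u\le5$ we have $(1+u)^2<8u$, so $uA^2-(1+u)A+2>0$ for all $A$. This means $\Phi(-1)<1$. Hence $\rho_k$ eventually increases, a contradiction. □

We next describe the steps near $0$. Write $\alpha_k$ as the quantile of the uniform law on $W(x_k,d_k)$ at level $(\theta_k-1+\sigma_1)/\sigma_1$, where the $\theta_k$ are independent and uniform on $J=[1-\sigma_1,1]$. Suppose that

$$a_\nu\to0^+,\qquad(x^\nu,d^\nu)/a_\nu\to(x,d),\qquad x^THd<0<d^THd.$$

The slope $g(x^\nu+\alpha d^\nu)^Td^\nu/a_\nu^2$ converges to $(x+\alpha d)^THd$ in $C^1$ on bounded intervals. Since $\delta<1/2$, the set $W(x^\nu,d^\nu)$ is an interval for large $\nu$, and

$$W(x^\nu,d^\nu)\to\alpha^*J,\qquad\alpha^*=-\frac{x^THd}{d^THd}.\tag{4.1}$$

Hence the successor for a given $\theta$, divided by $a_\nu$, converges to the successor of $(x,d)$ for the function $Q$ and the step $\theta\alpha^*$. This convergence is locally uniform in $\theta$ wherever $x+\theta\alpha^*d\ne0$, in particular for $\theta<1$.

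The quadratic limit loses the small coordinates of $x^\nu$. To retain them, we introduce a *triangular model*. It is a vector field on $\mathbb R^m$,

$$G_i(X)=\lambda_iX_i+\psi_i(X_1,\dots,X_{i-1}),$$

together with an integer $1\le m_0<m$, such that:

* $\lambda_1,\dots,\lambda_{m-1}$ are positive and distinct, and $\lambda_m<0$;
* each $\psi_i$ is a polynomial without terms of degree less than two, and $\psi_i=0$ for $i\le m_0$.

A bar denotes the first $m_0$ coordinates. A state $(X,P)$, with $D=-\bar G^T\bar P>0$, moves by

$$X'=X+\alpha P,\qquad P'=-G(X')+\beta P,\qquad\alpha=\frac{\theta D}{\sum_{i\le m_0}\lambda_iP_i^2}.\tag{4.2}$$

Here $\beta$ is computed by (2.3) from the barred vectors, and the $\theta$'s are independent and uniform on $J$.

**Lemma 4.2** Suppose that initially $(X_i,P_i,\psi_i)\ne(0,0,0)$ for every $i$. Then the last coordinate of the trajectory of (4.2) is almost surely unbounded.

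**Proof.** *Step 1: expansion.* For the barred vectors, $\|y\|\le Cr$ and $|\tau|r\le\|\bar G'\|$. Hence $\beta\|\bar P\|\le|b|/r\le C'\|\bar G'\|$, and $\|\bar P'\|\le(1+C')\|\bar G'\|$. By Lemma 2.1, the step sizes are bounded away from zero.

Take two states that differ only in $X_m$ and $P_m$, by $\Delta X>0$ and $\Delta P\ge0$, and use the same $\theta$'s for both. They have the same $\alpha$'s and $\beta$'s, and

$$\Delta X'=\Delta X+\alpha\Delta P,\qquad\Delta P'=|\lambda_m|\Delta X'+\beta\Delta P.$$

Thus $\Delta X\to\infty$. At most one of the two trajectories has a bounded last coordinate.

*Step 2: reduction to two rank statements.* A *pattern* prescribes, at each step, either $\beta=0$ or $\beta=b/D$. For a fixed pattern, the state after $j$ steps is a rational function of $(\alpha_1,\dots,\alpha_j)$. By Lemma 2.1, this function is regular at all real step sizes for which $\bar X$ stays nonzero, whether or not they are Wolfe steps. A zero step produces $(X,-G(X))$ under either prescription.

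A rational map that is a submersion at one point is a submersion almost everywhere, so its preimages of null sets are null. We shall prove:

(A) There is $j_1$ such that, for $j\ge j_1$ and every pattern, the map from $(\alpha_1,\dots,\alpha_{j-1})$ to the final $X$, with $\alpha_j=0$, is a submersion somewhere.

(B) There is $j_2$ with the following property. Start at $(X,-G(X))$ and take $j_2$ steps with $\beta=b/D$. Then the map from $X$ and the step sizes to the final $(X,P_2/P_1,\dots,P_m/P_1)$ is a submersion somewhere.

Assume these for the moment. The random vector $(\alpha_1,\dots,\alpha_j)$ has a density, and there are finitely many patterns of length $j$.

On the event that $\beta=0$ at step $j$, where $j_1<j\le j_1+j_2$, the state is $(X,-G(X))$. By (A), the law of $X$ restricted to this event is absolutely continuous. On the event that there is no such $j$, (A) and (B) show that $(X,P/P_1)$ after $j_1+j_2$ steps has an absolutely continuous law. Because $D>0$, this pair determines the state up to the length of $P$.

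In either case, fix the future $\theta$'s and all these coordinates except $X_m$. A change of $X_m$ has $\Delta P=|\lambda_m|\Delta X$ in the first case and $\Delta P=0$ in the second. By Step 1, at most one value of $X_m$ gives a bounded last coordinate. Fubini's theorem proves the lemma.

*Step 3: a rank principle.* We use a standard argument from control theory; see [14]. Let $T_a$ be a rational family of maps, with a real parameter $a$. Fix an initial point $t^0$ and consider the maps

$$(a_1,\dots,a_l)\mapsto T_{a_l}\circ\dots\circ T_{a_1}(t^0).$$

Choose $l$ and a point at which the rank is maximal, over all $l$ and all points. A small neighborhood of this point has as its image a submanifold $M$. If $T_a$ has an invertible derivative at $t\in M$, then

$$V_a(t)=(\partial_tT_a)^{-1}\partial_aT_a$$

is tangent to $M$, since otherwise one more step would increase the rank. Moreover, $T_a(M)$ is locally another manifold of the same kind. In both applications below, the derivative exists and is invertible for all but finitely many $a$. As $V_a(t)$ is rational in $a$, its residues then lie in the complexified tangent space of $M$.

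*Step 4: proof of (A).* Choose $\alpha_1$ so that the resulting point $X^0$ has $(X_i^0,\psi_i)\ne(0,0)$ for every $i$. Set all even-numbered steps equal to zero. Whatever the pattern, the remaining steps apply the maps $T_a(X)=X-aG(X)$. For generic step sizes $\bar X$ stays nonzero, and zero steps can be appended. It therefore suffices to show that the compositions of these maps, starting at $X^0$, attain rank $m$.

We show by induction that the first $i$ coordinates attain rank $i$. Write them as $(z,Y)$, where $z$ is empty if $i=1$. Write $G_z$ for the $z$-part of $G$, and put $\lambda=\lambda_i$ and $\psi=\psi_i$. If rank $i$ is not attained, the induction hypothesis lets us take $M$ to be a graph over an open set of $z$.

The $z$-part of $V_a$ is $v_a=-(I-a\,\partial_zG_z)^{-1}G_z$. By triangularity, it is a polynomial in $z$ without constant term, and it is regular at $a=1/\lambda$. The last component of $V_a$ is

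$$-\frac{\lambda Y+\psi-a\nabla\psi^Tv_a}{1-a\lambda}.$$

The residue at $a=1/\lambda$ is thus $(0,Y-h(z))$, where $h$ is a polynomial without terms of degree less than two. A graph has no nonzero vertical tangent vector. Hence $Y=h(z)$ on $M$, and locally on $T_a(M)$ for small $a$. This gives the polynomial identity

$$h(z-aG_z(z))=(1-a\lambda)h(z)-a\psi(z).$$

Suppose that $h\ne0$, and let $h_k$, with $k\ge2$, be its lowest homogeneous part. The terms of degree $k$ in $z$ on the left are $h_k(z-a\Lambda z)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{i-1})$. They have degree $k$ in $a$, whereas the right side is affine in $a$.

So $h=0$, and then $\psi=0$ and $Y=0$ on $M$. But $\psi=0$ gives $Y=X_i^0\prod_j(1-a_j\lambda)$ with $X_i^0\ne0$, which does not vanish on an open set. This proves (A).

*Step 5: proof of (B).* Substitute $X_1=\xi_1$, $X_i=\varepsilon\xi_i$ for $1<i\le m_0$, and $X_i=\varepsilon^{-k_i}\xi_i$ for $i>m_0$. Rescale $P$ in the same way. Choose the integers $k_i$ successively so large that $\varepsilon^{k_i}\psi_i(X)$ is a polynomial in $(\varepsilon,\xi)$ divisible by $\varepsilon$. The rescaled maps extend to $\varepsilon=0$, and being a submersion is an open condition. We may therefore assume that $m_0=1$ and that all $\psi_i$ vanish.

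Before each step, normalize $P$ so that $P_1=-G_1$. This only reparametrizes the step sizes. Put $a=\lambda_1\alpha$ and, for $i\ge2$, put $\mu_i=\lambda_i/\lambda_1$ and $t_i=-G_i/P_i$. Direct substitution in (2.3) and (4.2) gives, componentwise,

$$T_a(t)=\frac{\chi\zeta}{\zeta+B},\qquad\zeta=t-a\mu,\quad\chi=1-a+ua^2,\quad B=\frac bD=(1-a)(\chi-1).$$

Initially $t=(1,\dots,1)$. The final $t$ depends only on the step sizes. Each $X_i$ is multiplied by a generically nonzero factor that also depends only on them. Since $P_i/P_1=G_i/(t_iG_1)$, it suffices to show that the maps $T_a$ attain full rank.

With a dot denoting $d/da$, logarithmic differentiation gives

$$V_a=\frac{\dot\chi}\chi\,\frac{\zeta(\zeta+B)}B-\mu-\frac{\dot B}B\,\zeta.$$

The residue at $a=0$ is $t^2-t$. Since $u>1/4$, the polynomial $\chi$ has a simple nonreal root $a$, and $a^2=(a-1)/u$. The residue there, multiplied by $a-1$, is

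$$\zeta(\zeta+a-1)=t^2-t-a\big[(2\mu-1)t-\mu\big]+\frac{a-1}u\,\mu(\mu-1).$$

Since $1$ and $a$ are independent over $\mathbb R$, the fields $\mu(\mu-1)$ and $(2\mu-1)t-\mu$ are tangent to $M$. So are their iterated Lie brackets $(2\mu-1)^j\mu(\mu-1)$. The $\mu_i$ are distinct and different from $0$ and $1$. By the Vandermonde determinant, these vectors span $\mathbb R^{m-1}$. This proves (B). □

**Lemma 4.3** Fix a positive integer $N$ and a number $K'$. Let $(x^\nu,d^\nu)$ be states with $\|x^\nu\|=\|d^\nu\|=a_\nu\to0$ and $\|\Pi x^\nu\|\ge a_\nu^N$. Suppose that

$$(x^\nu,d^\nu)/a_\nu\to(x,d)\in E\times E,\qquad x^THd<0.$$

Then the probability that the chain from $(x^\nu,d^\nu)$ makes $\nu$ steps, all with $\|\Pi x_j\|\le K'\|\Pi x^\nu\|$, tends to zero.

**Proof.** In this proof, the subscript $i$ denotes a coordinate. Let $\Gamma_i$ be the set of monic monomials of degrees $2,\dots,N+1$ that occur in the Taylor expansion of $\partial_if$ at $0$. Choose weights $\omega=\omega^\nu\in(0,a_\nu]^n$ with

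$$\omega_i=\max\Big\{|x_i^\nu|,\ |d_i^\nu|,\ a_\nu^{N+1},\ \max_{\varphi\in\Gamma_i}\varphi(\omega)\Big\}.\tag{4.3}$$

They exist for $a_\nu\le1$, because the right side is a continuous monotone map of $[0,a_\nu]^n$ into itself. Pass to a subsequence and reorder the coordinates so that $\omega_1\ge\dots\ge\omega_n$ and the bounded ratios $\omega_i/a_\nu$, $x_i^\nu/\omega_i$, $d_i^\nu/\omega_i$ and $\varphi(\omega)/\omega_i$ all converge.

The Taylor remainder is $O(a_\nu^{N+2})=o(\omega_i)$. Hence, locally uniformly,

$$\omega_i^{-1}\,\partial_if(\omega_1X_1,\dots,\omega_nX_n)\to\lambda_iX_i+\psi_i(X),$$

with $\psi_i$ a polynomial without terms of degree less than two. If $\varphi$ contains the variable $j$, then $\varphi(\omega)\le a_\nu\omega_j$. Thus $\psi_i$ contains only variables $j<i$.

Let $m$ be the first index with $\lambda_m<0$. Then $\omega_m\ge\|\Pi x^\nu\|/\sqrt n\ge a_\nu^N/\sqrt n$. For $i\le m$ and large $\nu$, the maximum in (4.3) is therefore not $a_\nu^{N+1}$. So at least one of $\lim x_i^\nu/\omega_i$, $\lim d_i^\nu/\omega_i$ and $\psi_i$ is nonzero.

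The indices with $\lim\omega_i/a_\nu>0$ are those with $(x_i,d_i)\ne(0,0)$. They form an initial segment $1,\dots,m_0$ with $m_0<m$, and $\psi_i=0$ for them. Replace their weights by $a_\nu$, which changes the limit by a fixed diagonal scaling. The first $m$ coordinates now form a triangular model to which Lemma 4.2 applies.

After division by $a_\nu$, the gradients and directions converge to their barred parts. By (4.1) and induction, for fixed $\theta$'s less than $1$, the rescaled chain converges to the model over any fixed number of steps. The upper limit of the stated probability is thus at most the probability that $|X_m|\le K'\sqrt n$ forever in the model. This is zero. □

Let $\pi(x,d)$ be the probability that the chain from $(x,d)$ is captured. Let $\mathcal L$ be the set of pairs $(x,d)$ with $x^THd<0$ that are limits of $(x^\nu,d^\nu)/a_\nu$, where $a_\nu\to0^+$ and $\pi(x^\nu,d^\nu)\to1$.

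**Lemma 4.4** $\mathcal L\subset E\times E$.

**Proof.** *Step 1: properties of $\mathcal L$.* The set $\mathcal L$ is closed relative to $\{x^THd<0\}$. It is invariant under separate positive scalings of $x$ and $d$.

Let $(x,d)\in\mathcal L$. Since $f>0$ along captured sequences, $Q(x)\ge0$. By Lemma 4.1(a), the approximating states have bounded Wolfe steps. Passing to the limit in (2.2) gives $d^THd>0$, so (4.1) applies.

The value of $\pi$ at a state is at most its mean over the successors. Every subinterval of $J$ therefore contains points $\theta^\nu$ whose successors have $\pi\to1$. By closedness, every $Q$-successor of $(x,d)$ with $\theta\in J$ and $x'\ne0$ belongs to $\mathcal L$.

Any nonempty open set of values of finitely many $\theta$'s has a fixed positive probability, so it contains captured runs for large $\nu$. Lemma 4.1(a),(b) thus pass to the limit. Along successors in $\mathcal L$,

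$$\|x_j\|\le K\|x_k\|,\qquad|Y_j|\le|Y_k|\qquad(j\ge k).\tag{4.4}$$

With $w$ as in Lemma 4.1, this gives $Yw\le0$, and $Y=0$ implies $w=0$. It is therefore enough to prove that $\Pi x=0$ on $\mathcal L$.

*Step 2: an invariant subset.* Let $\mathcal K$ be the closure in $\mathcal L$ of the states with $\Pi x\ne0$, and suppose that it is nonempty. It is invariant under scalings and successors, because from a state with $\Pi x\ne0$ at most one step size gives $\Pi x'=0$.

The set $\mathcal K$ does not meet $E\times E$. Otherwise a diagonal choice would give states as in Lemma 4.3, with $N=2$ and $\pi\to1$. By Lemma 4.1(b), their captured runs satisfy $\|\Pi x_j\|\le K'\|\Pi x^\nu\|$ for a fixed $K'$, contrary to Lemma 4.3. Thus $\Pi x\ne0$ throughout $\mathcal K$.

For a coordinate with eigenvalue $-\lambda$, we have $\beta w=w'-\lambda Y'$ and $Y'w'\le0$. Hence

$$\lambda|Y'|+|w'|=\beta|w|.\tag{4.5}$$

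In particular, $\beta>0$ for every transition in $\mathcal K$.

*Step 3: exact steps terminate.* Take steps with $\theta=1$ from $(x_0,d_0)\in\mathcal K$, and write $g_j=Hx_j$. For $j\ge1$, as long as $x_j\ne0$, we have $g_j^Td_{j-1}=0$. Since $\beta_j>0$, (2.3) gives $d_j^THd_{j-1}=0$. Consequently

$$g_{j+1}\perp d_{j-1},\,d_j,\,g_j,\qquad D_j=\|g_j\|^2,\qquad\beta_{j+1}=\frac{\|g_{j+1}\|^2}{\|g_j\|^2}.\tag{4.6}$$

Suppose that $0$ is never reached. This is a bounded Wolfe sequence for $Q$, so the proof of Theorem 3.1 gives $\liminf\|g_j\|=0$. By (4.4), $x_j\to0$. Lemma 4.1(c), applied to $Q$, gives a subsequence on which $\rho_j$ is bounded away from zero.

By (4.5) and (4.6), $\|\Pi x_j\|+\|\Pi d_j\|=O(\|g_j\|^2)$, while $\|d_j\|\ge\|g_j\|$. The normalized states therefore have a limit point in $\mathcal K\cap(E\times E)$, which is impossible.

*Step 4: termination is impossible.* By Step 3, $\mathcal K$ contains a state $(x,-x)$, and $x^THx>0$. A step with $\theta<1$, followed by scaling, gives

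$$(x_0,d_0)=(x,-Hx-hx)\in\mathcal K,\qquad h>0.$$

Take exact steps from this state, and let $l$ be the first index with $x_l=0$. If $l=1$, then $x$ is an eigenvector with positive eigenvalue, contrary to $\Pi x\ne0$. So $l\ge2$. For $2\le j<l$, conjugacy and (4.6) give

$$g_{j+1}^Tg_{j-1}=\alpha_jd_j^THg_{j-1}=\alpha_j\beta_{j-1}d_j^THd_{j-2}=\frac{\alpha_j\beta_{j-1}}{\alpha_{j-2}}\,g_j^Tg_{j-2}.$$

Since $g_l=0$, we obtain $g_2^Tg_0=0$. Hence $g_2$ is orthogonal to $d_0$, $d_1$ and $x=-(d_0+g_0)/h$, and so to $x_2$. Thus $Q(x_2)=0$. If $x_2\ne0$, its successors would have $Q<0$, which is impossible in $\mathcal L$. Therefore $x_2=0$.

The plane spanned by $d_0$ and $d_1$ now contains $x$, $g_0$ and $g_1$. It contains $Hd_0=(g_1-g_0)/\alpha_0$ and $Hd_1=-g_1/\alpha_1$, so it is invariant under $H$. The directions $d_0$ and $d_1$ are conjugate and have positive curvature, so $H$ is positive definite on this plane. Hence $x\in E$, a contradiction. □

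We use two standard facts [15]. Lévy's zero–one law states that $\Pr(A\mid\mathcal F_k)\to1_A$ almost surely for any event $A$ determined by the run, where $\mathcal F_k$ is the history up to $(x_k,d_k)$. The strong law states that averages of martingale differences with bounded variances tend to zero almost surely. The idea of combining a finite-block estimate with a law of large numbers appears in [13].

**Theorem 4.1** Let Assumptions (H) and (S) hold, let $1/4<u\le5$ and $\delta<1/2$, and run Algorithm 2.1 with rule (R). With probability one, if the algorithm stops at $x^*$ or converges to $x^*$, then all its iterates lie in $x^*+E$. In particular, if $x_1\notin x^*+E$, the probability of stopping at or converging to $x^*$ is zero.

**Proof.** If $\Pi x_k\ne0$, at most one step size gives $\Pi x_{k+1}=0$. Almost surely, therefore, a run that leaves $E$ never returns to it. It remains to show that the event

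$$\mathcal E=\{x_k\to0,\ \text{and }\Pi x_k\ne0\text{ for all large }k\}$$

is null. Apply Lévy's law to the events that the run is captured from a given index on. It shows that $\pi(x_k,d_k)\to1$ almost surely on $\mathcal E$. We argue on $\mathcal E$ and discard null sets.

*Step 1: linear convergence.* By Lemma 4.4, along any subsequence with $\rho_k$ bounded away from zero, the normalized states $(x_k/\|x_k\|,e_k)$ approach $E\times E$. By (4.1), $\|y_k\|/r_k$ is then eventually bounded by a constant depending only on $H$. By (2.5), $\rho_{k+1}\ge\rho_*$ for all large $k$ in the subsequence, where $\rho_*>0$ depends only on $H$ and $u$.

By Lemma 4.1(c), some $\rho\in(0,\rho_*]$ satisfies $\rho_k\ge\rho$ infinitely often. Apply the preceding observation to all such indices. Induction gives $\rho_k\ge\rho_*$ for all large $k$. The normalized states therefore approach the compact set

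$$S=\{(x,d)\in E\times E\mid\|x\|=\|d\|=1,\ -x^THd\ge\rho_*\|Hx\|\}.$$

Moreover, (2.4) gives positive constants $c_1,c_2$ with

$$f(x_k)-f(x_{k+1})\ge c_1\|x_k\|^2\ge c_2f(x_k)\tag{4.7}$$

for large $k$. Hence $\|x_k\|\le\exp(-c_3k)$ for some $c_3>0$ and all large $k$.

*Step 2: $\Pi x_k$ cannot fall too quickly.* Let $A_k$ be the event that $\Pi x_k\ne0$, that $\|x_k\|\le\varepsilon_0$, and that the normalized state is within $\varepsilon_0$ of $S$. By (4.1) and compactness, we can fix $\varepsilon_0>0$ so that on $A_k$ the set $W$ is an interval $[\alpha_-,\alpha_+]$ of length at least $\sigma_1\alpha_+/2$. Put

$$Z_k=\max\Big\{\log\frac{\|\Pi x_k\|}{\|\Pi x_{k+1}\|},0\Big\}\ \text{ on }A_k,\qquad Z_k=0\ \text{ otherwise}.$$

Let $0<t\le1/2$. If $\|\Pi(x_k+\alpha d_k)\|\le t\|\Pi x_k\|$ for some $\alpha\in W$, then $\|\Pi d_k\|\ge\|\Pi x_k\|/(2\alpha_+)$. All such $\alpha$ then lie in an interval of length $4t\alpha_+$. Therefore

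$$\Pr\big(Z_k\ge\log(1/t)\mid\mathcal F_k\big)\le8t/\sigma_1.$$

The conditional fourth moments of $Z_k$ are bounded, and the strong law gives

$$\sum_{k\le l}Z_k^2=O(l).\tag{4.8}$$

On $\mathcal E$, the event $A_k$ holds for all large $k$. By (4.8) and the Cauchy–Schwarz inequality, $\log\|\Pi x_k\|\ge-O(k)$. With Step 1, this gives an integer $N$ such that

$$\|\Pi x_k\|\ge\|x_k\|^N\quad\text{for all large }k.\tag{4.9}$$

*Step 3: records have positive density.* Call $k$ a *record* if $\|\Pi x_j\|\le\|\Pi x_k\|$ for all $j\ge k$. Put $M_k=\sup_{j\ge k}\log\|\Pi x_j\|$. For large $k$, the difference $M_k-M_{k+1}$ is at most $Z_k$, and it is zero unless $k$ is a record. Since $M_l\le-c_3l$ for large $l$,

$$c_3l-O(1)\le\sum_{\text{records }k\le l}Z_k\le\Big(\#\{\text{records }k\le l\}\cdot\sum_{k\le l}Z_k^2\Big)^{1/2}.$$

By (4.8), the records have positive lower density.

*Step 4: records have density zero.* Fix $N$ and $\varepsilon>0$. For an integer $\nu$, let $B_k$ be the event that:

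* $\|x_k\|\le1/\nu$, the normalized state is within $1/\nu$ of $S$, and $\|\Pi x_k\|\ge\|x_k\|^N$;
* $\|\Pi x_{k+j}\|\le\|\Pi x_k\|$ for $1\le j\le\nu$.

By Lemma 4.3 and compactness of $S$, some $\nu$ gives $\Pr(B_k\mid\mathcal F_k)\le\varepsilon$ for all $k$. Since $B_k\in\mathcal F_{k+\nu}$, the strong law applies on each residue class modulo $\nu$. Thus the indices at which $B_k$ occurs have upper density at most $\varepsilon$.

Almost surely, this holds for all $N$ and all rational $\varepsilon>0$. On $\mathcal E$, with $N$ as in (4.9), $B_k$ occurs at every large record. The records therefore have density zero, contrary to Step 3. Hence $\Pr(\mathcal E)=0$. □

**Theorem 4.2** Let $f\in C^\infty(\mathbb R^n)$ satisfy (H), let $1/4<u\le5$ and $\delta<1/2$, and use rule (R). Suppose that:

(i) every stationary point in $\Omega$ has a nonsingular Hessian, and every saddle point in $\Omega$ satisfies (S);

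(ii) $f$ is not constant on any segment joining two distinct stationary points in $\Omega$;

(iii) $x_1$ lies in none of the finitely many proper affine subspaces $x^*+E$ belonging to the saddle points in $\Omega$.

Then, almost surely, Algorithm 2.1 stops at, or converges R-linearly to, a local minimizer with positive definite Hessian.

**Proof.** By (i), the compact set $\Omega$ contains finitely many stationary points. Under (R), $f$ decreases along each step. By Theorem 3.1 and (ii), every cluster point of an infinite run is stationary.

If there were more than one cluster point, some subsequence of $(x_k,x_{k+1})$ would converge to a pair of distinct stationary points. Then $f$ would be constant on the segment between them, contrary to (ii). So the run stops at or converges to a stationary point. By Theorem 4.1, its Hessian is almost surely positive definite.

Near this point, $\mu\|s_k\|^2\le s_k^Ty_k\le r_k\|s_k\|$ for some $\mu>0$, because $\tau_k\le0$ under (R). Hence $\|y_k\|\le Cr_k$, and $\rho_k$ is bounded away from zero by (2.5). The rate follows as in (4.7). □

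**Remark 4.1** Condition (ii) holds if the stationary points have distinct values. It also holds if $f$ is real analytic, since $f$ would otherwise be constant on a whole line, contrary to (H).

The eigenvalue condition can be arranged by one linear change of variables. For nonsingular $H$, the discriminant of the characteristic polynomial of $A^THA$ is a polynomial in $A$, and it is nonzero by Sylvester's law of inertia. Let $f$ be any real analytic function with bounded level sets and nondegenerate stationary points. There are at most countably many such points. Thus, for almost every matrix $A$, Theorem 4.2 applies to $f(Ax)$ from almost every start.

## 5 Examples

**Example 5.1** (the exceptional subspace is needed). Let $f(z,Y)=\frac12z^2-\frac12Y^2+\frac14Y^4$. The origin satisfies (S), and $E$ is the $z$-axis. Every run that starts on this axis stays there, and it stops at or converges to the saddle.

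**Example 5.2** (arbitrary Wolfe steps are not enough). Let $1/4<u\le1$, $\delta<1/2$ and

$$f(z,Y)=\tfrac12z^2-\tfrac12Y^2+z^2Y+(z^2+Y^2)^2.$$

The level sets are bounded, and the origin satisfies (S). Start at $x_1=(z,\eta z^2)$, with $\eta$ bounded, and take $\alpha_1=a$ in a compact subinterval of $(1-\sigma_1,1)$. For small $z>0$ this is a Wolfe step. As $z\to0$, we have $b/D\to-a(1-a)(1-ua)<0$, so $d_2=-g_2$. Expansion gives

$$\det(x_2,g_2)=(1-a)\big[1+a^2-2(1+a)\eta\big]z^3+O(z^5).$$

Choose two values of $a$ at which $(1+a^2)/(2+2a)$ differs. Let $\eta$ range over a compact interval, with nonempty interior, strictly between the two results. For all small $z>0$, the determinant changes sign, so it vanishes for some intermediate $a$.

For that step, $d_2$ points at the origin. The step to the origin has final slope zero. It satisfies (2.1) because $f(x_2)=(\frac12+o(1))\,g_2^Tx_2$. Thus, from an open set of starts, two admissible Wolfe steps end at the saddle. By Theorem 4.1, rule (R) avoids this saddle almost surely from each of these starts.

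Rule (R), like an exact line search, is idealized, since it refers to the first stationary point along the ray. Theorem 4.1 gives no bound on the time spent near a saddle. It does not cover singular Hessians, repeated positive eigenvalues or $u>5$.
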